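\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Bounds for Representing Multiclass Scoring Rules\\ as Mixtures of Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two classes, Schervish's theorem writes every proper scoring rule as a mixture of two-action decision problems.
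With $K\ge3$ classes the exact statement is known to fail.
We determine how well it can hold approximately.
Mixtures of $m$-action problems approximate the Bayes risks of bounded proper scoring rules with worst-case error $\Theta(m^{-2/(K-1)})$.
Mixtures of the best $N$ scoring rules, of any complexity, have error $\Theta((\log N)^{-2/(K-1)})$.
The constants do not depend on $K$.
Both rates are already attained without mixing, so the advantage of mixtures disappears at three classes.
Consequently, certifying that one calibrated model is within $\varepsilon$ of another for all decision-makers, by checking that it wins on a fixed list of metrics, takes $\exp(\Theta(1/\varepsilon))$ metrics for three classes, against $O(1/\varepsilon)$ for two.
We also obtain the sharp rate at which Blackwell's comparison by $m$-decision problems approaches the full comparison of experiments.
Finally, we prove an exact multiclass representation for all sufficiently smooth, strongly proper rules, and locate the smoothness it needs to within one derivative.
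\end{abstract}

\section{Introduction}

A hospital choosing between two diagnostic models does not know every decision the winner will inform.
One clinic will use its probabilities to order tests, another to select a treatment, and a third to decide on a referral.
A weather service faces the same difficulty.
In both cases the evaluator scores the candidates on some list of decision problems and hopes that the verdict carries over to the rest.

With two classes this hope is justified.
Every proper scoring rule is a mixture of problems with two actions and one threshold \citep{schervish89}, so a model that wins at every threshold wins for every user.
No such theorem is available for three or more classes.
\citet{flores26} therefore derive a score, Pandora's Regret, from one concrete problem, sequential search with random costs, and ask how far the derivation of scores from decisions can be taken.

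The classical obstructions are qualitative.
They leave room for a modest family of decision problems whose mixtures come close to every scoring rule, which would serve an evaluator nearly as well.
We settle this question with the following contributions.

\medskip\noindent
\textbf{(1) We determine how complex the decision problems must be.}
For $K\ge3$, reaching error $\varepsilon$ takes $\Theta(1/\varepsilon)^{(K-1)/2}$ actions per problem, however many problems are mixed.
This also gives the sharp rate for Blackwell's comparison of experiments by $m$-decision problems.

\medskip\noindent
\textbf{(2) We determine how many scoring rules must be mixed.}
The answer is $\exp(\Theta(1/\varepsilon)^{(K-1)/2})$, however complex each rule is.
A list of this size could already contain a close copy of every bounded rule (Table~\ref{tab:rates}).

\medskip\noindent
\textbf{(3) We prove an exact multiclass representation for smooth rules.}
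Every strongly proper rule whose entropy has more than $(K+3)/2$ continuous derivatives is the expected cost of a random decision problem with boundedly many actions.
With fewer than $(K+2)/2$ derivatives this can fail.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{$K=2$} & \multicolumn{2}{c}{$K\ge3$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
& no mixing & mixing & no mixing & mixing (this paper)\\
\midrule
Actions per problem & $\Theta(\varepsilon^{-1/2})$ & $2$ & $\Theta(1/\varepsilon)^{(K-1)/2}$ & $\Theta(1/\varepsilon)^{(K-1)/2}$\\
$\log$(number of rules) & $\Theta(\varepsilon^{-1/2})$ & $O(\log\frac1\varepsilon)$ & $\Theta(1/\varepsilon)^{(K-1)/2}$ & $\Theta(1/\varepsilon)^{(K-1)/2}$\\
\bottomrule
\end{tabular}
\caption{Resources needed to approximate the Bayes risk of every $[0,1]$-valued proper scoring rule within $\varepsilon$, for $\varepsilon$ below an absolute constant. Implied constants are independent of $K$.}
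\label{tab:rates}
\end{table}

\subsection{Related Work}

\paragraph{Mixture representations of scoring rules.}
The binary representation underlies Murphy diagrams \citep{ehm16} and forecasting for unknown agents \citep{kleinberg23}.
Its failure in the multiclass case \citep{williamson16} goes back to the density of extremal convex functions in two or more variables \citep{johansen74,bronshtein78}.
\citet{kleinberg23} show that no finite-dimensional, piecewise Lipschitz family generates all bounded multiclass rules exactly.
\citet{hu26} identify the lack of an approximate basis as an obstacle to multiclass omniprediction, for which statistical lower bounds are now known \citep{omni26}.
We add the optimal approximation error over all generating families of a given size.

\paragraph{Comparison of experiments.}
\citet{blackwell51,blackwell53} introduced comparison by problems with a fixed number of actions, and showed that two actions suffice for two states.
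\citet{torgersen70} studied the corresponding restrictions of the deficiency of \citet{lecam64}.
Polyhedral approximation bounds the number of actions needed to witness a failure of dominance; \citet{ercan26} gives a recent bound of this kind.
To our knowledge, a matching lower bound was not known.

\paragraph{Approximation of convex bodies.}
The rates without mixing are classical \citep{dudley74,bi75,bronshtein76}, and \citet{nnr20} obtain the polytope rate with constants exponential in the dimension.
We claim no novelty for these exponents.
Mixing corresponds to Minkowski addition.
\citet{shephard64} showed that indecomposable polytopes are limits of Minkowski sums only in trivial ways, and \citet{bakaev25} proved a stable version for simplices.
Our local test is a planar relative of their result.
The new step combines many such tests through the area of the gradient image, in the manner of Aleksandrov's maximum principle \citep{gutierrez01}, and uses that area to bound a Rademacher average.

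\section{The Representation Problem}

We first recall how decisions produce scores, and then define what a family of decisions leaves out.

\subsection{Tasks, Scores, and Mixtures}

Let $\Delta$ be the probability simplex on $K$ classes, with vertices $e_y$, and put $d=K-1$.
We write $\|\cdot\|$ for the supremum norm on $\Delta$, $\dist$ for distance in that norm, and $|\cdot|$ for the Euclidean norm.

A \emph{task} is a nonempty compact set $A\subset\R^K$ of actions, where action $a$ costs $a_y$ if the true class is $y$.
Given a forecast $p$, the user selects an action $a(p)$ of least expected cost.
This defines a proper scoring rule and its Bayes risk, or entropy:
\[
S_A(p,y)=a(p)_y,\qquad H_A(p)=\min_{a\in A}\ip ap .
\]
If $A\subset[0,1]^K$ we call $A$ a \emph{unit task} and $H_A$ a \emph{unit entropy}.
Every $[0,1]$-valued proper rule $S$ arises from a unit task, namely the closure of $\{S(p,\cdot):p\in\Delta\}$.
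More generally, an \emph{entropy} is any concave function $G:\Delta\to\R$, which covers unbounded rules such as log loss.
Let $\cA_m$ be the set of entropies of all tasks with at most $m$ actions, with no bound on the costs.

\begin{definition}[Representation gap]
For a family $\cF$ of entropies, $\Mix(\cF)$ is the closure, in the topology of pointwise convergence, of the finite sums $\ell+\sum_j\alpha_jG_j$ with $\ell$ affine, $\alpha_j\ge0$ and $G_j\in\cF$. The gap of $\cF$ is
\[
\gap(\cF)=\sup_{A\text{ unit task}}\dist\bigl(H_A,\Mix(\cF)\bigr).
\]
\end{definition}

The affine term is a cost that depends only on the label.
The closure includes every absolutely convergent integral $\int G_\theta\,d\mu(\theta)$ of members of $\cF$, even when $\mu$ has infinite mass.
Scores that are uniformly within $\varepsilon$ have entropies within $\varepsilon$, so lower bounds on the gap also apply to approximation of the scores themselves.

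\subsection{Mixtures as Benchmarks}

A \emph{calibrated model} is a finitely supported distribution $P$ on $\Delta$: the forecast is $p\sim P$ and the label is $y\sim p$.
Its expected cost on task $A$ is $\E_PH_A$.
Two models with the same mean have the same label distribution, so they can be realized on one population.
Write $P\succeq_\cF Q$ if they have the same mean and $\E_PG\le\E_QG$ for every $G\in\cF$.
The gap measures exactly how misleading such a unanimous verdict can be.

\begin{proposition}[Benchmark duality]\label{prop:dual}
For every family $\cF$ of entropies,
\[
\sup\bigl\{\E_PH_A-\E_QH_A:\ P\succeq_\cF Q,\ A\text{ a unit task}\bigr\}=2\gap(\cF).
\]
\end{proposition}

The proof, a standard separation argument, is in Appendix~\ref{app:dual}.

Sequential search gives an example.
With test costs $c$, its entropy is $\sum_ip_ic_i+\sum_{i<j}\min(p_ic_j,p_jc_i)$ \citep{flores26}.
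Take three equally likely classes.
Model $P$ rules out one wrong class at random.
Model $Q$ reveals the true class half of the time and otherwise says nothing.
Under either model, the term for the pair $\{i,j\}$ has mean $\min(c_i,c_j)/6$.
The models therefore tie under every distribution of search costs, although their error rates are $1/2$ and $1/3$.

\subsection{Desiderata}

A substitute for the Schervish representation would be a family with a small gap and at least one of two further properties.
\begin{enumerate}[leftmargin=*]
\item \textbf{Simple members.} Each member has few actions, so that it can be read as a concrete decision.
\item \textbf{Few members.} The family can be listed, so that models can be compared on all of it.
\end{enumerate}
For $K=2$ both are available at once.
A unit entropy is a concave $1$-Lipschitz function of $p_1$.
Its linear interpolant at the points $j/(N+1)$ is an affine function plus a nonnegative combination of the $N$ two-action entropies $-|p_1-j/(N+1)|$.
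These have gap at most $1/(2N+2)$, and $\gap(\cA_2)=0$.

\section{The Limits of Mixing}

We now show that with three or more classes, mixing brings neither desideratum closer.

\subsection{Mixtures Do No Better than Single Tasks}

\begin{theorem}[Sharp representation bounds]\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for all $K\ge3$ and $m\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every family $\cF$ of $N\ge0$ entropies,
\[
\gap(\cA_m\cup\cF)\ \ge\ c\,\bigl(m+\ln(N+1)\bigr)^{-2/(K-1)} .
\]
\item Every unit task $A$ has a subset $A'$ of at most $m$ actions with $0\le H_{A'}-H_A\le256\,m^{-2/(K-1)}$.
\item For $N\ge2$, there is a list of at most $N$ unit entropies such that every unit entropy is within $2^{15}(\ln N)^{-2/(K-1)}$ of one of them.
\end{enumerate}
Hence, with absolute implied constants,
\[
\gap(\cA_m)=\Theta\bigl(m^{-2/(K-1)}\bigr),\qquad
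\inf_{|\cF|\le N}\gap(\cF)=\Theta\bigl((\ln N)^{-2/(K-1)}\bigr)\quad(N\ge2).
\]
\end{theorem}

Part (i) is the main result and is proved in Appendix~\ref{app:lower}.
Parts (ii) and (iii) are proved in Appendix~\ref{app:upper}.

At resolution $h^2$, a unit entropy can be modified independently at about $n=h^{-d}$ sites.
For $K=2$, a threshold task puts all of its curvature at one site, so $n$ tasks assemble all $2^n$ patterns.
For $K\ge3$ we use a different modification: a junction at which three actions tie, so that the graph of the entropy has the tip of a pyramid.
A linear functional with seven evaluation points detects such a junction.
Whenever this functional is positive, the supergradients near the site fill a disc of proportional radius.
Within a planar slice, concavity makes these discs disjoint, so their total area is bounded.

The junction strengths of any normalized entropy are therefore bounded in $\ell_2$, and cannot concentrate on a few sites.
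It then takes $e^{\Omega(n)}$ entropies before one of them correlates with a random pattern of junctions.
The test is linear, so a mixture correlates no better than its best component.
The argument breaks down for $K=2$ because there the discs are intervals, and the bound is only in $\ell_1$.
To treat $\cA_m$, we show that an $m$-action task takes only $O(m)$ bits to describe at the relevant resolution, for fixed $K$.

The obstruction persists among smooth rules whose curvature is comparable to that of the Brier score.

\begin{corollary}[Well-conditioned hard rules]\label{cor:smoothhard}
For each $K\ge3$ there is $c_K>0$ with the following property.
For all $m$ and $\cF$ as in Theorem~\ref{thm:main}(i), some $C^\infty$ unit entropy $H$ with $c_KI\preceq-\nabla^2H\preceq I$ satisfies
\[
\dist\bigl(H,\Mix(\cA_m\cup\cF)\bigr)\ge c_K\bigl(m+\ln(N+1)\bigr)^{-2/(K-1)}.
\]
\end{corollary}

\subsection{Consequences for Evaluation}

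\paragraph{Benchmarks.}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:dual} at $K=3$.
For any $N\ge2$ proper scoring rules, there are two calibrated models such that the first is at least as good on all $N$ rules, yet costs $\Omega(1/\log N)$ more on some unit task.

\paragraph{Richer search models.}
Suppose that, once costs are drawn, the user chooses among at most $m$ complete testing policies.
The tests may be noisy, hierarchical or adaptive, since each policy is still a vector of expected costs.
The resulting entropy lies in $\Mix(\cA_m)$.
Such models can come within $\varepsilon$ of every $[0,1]$-valued proper rule only if $m\ge(c/\varepsilon)^{(K-1)/2}$.

\paragraph{Parametric families.}
The next statement is a quantitative counterpart of the impossibility theorem of \citet{kleinberg23}.

\begin{corollary}[Number of parameters]\label{cor:param}
Let $K\ge3$ and $r\ge1$, and let $\{G_\theta\}_{\theta\in[0,1]^r}$ be entropies with $\|G_\theta-G_{\theta'}\|\le L\max_i|\theta_i-\theta'_i|$.
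Suppose that every unit entropy is within $\varepsilon$ of $\ell+\int G_\theta\,d\mu(\theta)$ for some affine $\ell$ and probability measure $\mu$. Then
\[
r\ln(2+L/\varepsilon)\ge\tfrac13\bigl(c/(2\varepsilon)\bigr)^{(K-1)/2}.
\]
\end{corollary}

The exponent is optimal by Theorem~\ref{thm:main}(ii), because $m$-action unit tasks have $Km$ parameters.

\paragraph{Blackwell comparison.}
For experiments $\mathsf E,\mathsf F$ on $K$ states, let $\delta_m(\mathsf E,\mathsf F)$ be the supremum of the Bayes risk under $\mathsf E$ minus the Bayes risk under $\mathsf F$, over all priors and all unit tasks with at most $m$ actions.
Up to normalization, $\delta=\sup_m\delta_m$ is Le Cam's deficiency.

\begin{corollary}[Rate for $m$-decision comparison]\label{cor:blackwell}
Let $K\ge3$ and $m\ge1$. All experiments satisfy $\delta\le\delta_m+256\,m^{-2/(K-1)}$.
There are experiments with finitely many signals for which $\delta_m=0$ and $\delta\ge\frac c2\,m^{-2/(K-1)}$.
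\end{corollary}

\section{Smooth Scores as Decision Models}

Theorem~\ref{thm:main} fixes the family before the scoring rule.
A user who already has a rule may ask something weaker: is it the expected cost of a random task with boundedly many actions, where the bound may depend on the rule?
The answer depends on smoothness.

For an integer $s\ge2$, call a proper rule \emph{$C^s$ strongly proper} if its entropy extends to a $C^s$ function near $\Delta$ in the affine hull of $\Delta$, with negative definite Hessian throughout $\Delta$.
The Brier and spherical scores qualify for every $s$.

\begin{theorem}[Exact multiclass representation]\label{thm:smooth}
Let $K\ge3$ and let $s\ge2$ be an integer.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose $s>(K+3)/2$. For every $C^s$ strongly proper rule $S$, there are a finite $m$ and a probability distribution $\mu$ over uniformly bounded tasks with at most $m$ actions such that
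\[
S(p,y)=\E_{A\sim\mu}\,S_A(p,y)\qquad\text{for all $y$ and all $p$ in the relative interior of $\Delta$.}
\]
\item Suppose $s<(K+2)/2$. There is a $C^s$ strongly proper rule whose entropy lies in $\Mix(\cA_m)$ for no finite $m$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:smooth}.
For (i), we set aside some of the curvature and approximate the rest by randomly translating a single $m$-action task.
The remaining error is a small superposition of plane waves.
The reserved curvature makes every wave concave, and the binary representation then applies to each wave separately.
Part (ii) uses random signs and Baire's theorem.

\section{Conclusion, Limitations, and Future Work}

In binary evaluation, a few simple decisions stand in for all others because they can be mixed.
From three classes on, mixing improves the worst-case error by at most an absolute constant factor, whether the budget is on actions or on scoring rules.
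Sufficiently smooth strongly proper rules still have exact interpretations through finite decision problems, but no small family serves them all.
This supports the proposal of \citet{flores26} to derive a multiclass metric from the decision it is meant to inform.

\paragraph{Limitations.}
The bounds are worst-case, the hard rules come from a random construction, and the constant $c$ is very small.
The upper bounds concern entropies, and hence calibrated models, while the lower bounds also apply to scores.
Nonnegative weights are essential, since signed combinations of two-action entropies are dense among continuous functions.
In particular, the benchmark bound concerns unanimous verdicts and does not restrict procedures that process the numerical scores in other ways.

\paragraph{Future Directions.}
Theorem~\ref{thm:smooth} leaves one integer order of smoothness undecided for each $K$.
It would also be useful to know the rate of approximation by mixtures for smoothness between $C^2$ and that threshold.

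\newpage
\appendix

\section{Duality and Its Consequences}\label{app:dual}

This appendix proves Proposition~\ref{prop:dual} and deduces Corollaries~\ref{cor:param} and~\ref{cor:blackwell} from Theorem~\ref{thm:main}.

For an entropy $G$, put $\bar G(p)=G(p)-\sum_yp_yG(e_y)$.
This function is concave and nonnegative.
If $p,q\in\Delta$ and $p\le tq$ coordinatewise, then $q=p/t+(1-1/t)p'$ for some $p'\in\Delta$. Hence
\begin{equation}\label{eq:harnack}
0\le\bar G(p)\le t\,\bar G(q).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
If $P\succeq_\cF Q$, then $\E_PG\le\E_QG$ for all $G\in\Mix(\cF)$, since both models have finite support.
Thus $\E_PH_A-\E_QH_A\le2\|H_A-G\|$ for every such $G$, which proves one inequality.

For the other, the supremum is nonnegative, so let $H$ be a unit entropy with $\dist(H,\Mix(\cF))>\varepsilon>0$.
For each finite $X\subset\Delta$ containing the vertices and the barycenter, consider the set of $G\in\Mix(\cF)$ with $|G-H|\le\varepsilon$ on $X$.
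These sets are pointwise closed, and uniformly bounded by \eqref{eq:harnack}, so they are compact by Tychonoff's theorem.
Their intersection is empty and they decrease as $X$ grows.
Hence one of them is empty.

For that $X$, separate the convex cone $\Mix(\cF)|_X$ from the cube $H|_X+[-\varepsilon,\varepsilon]^X$.
We obtain a signed measure $\nu$ on $X$ with $\sum_x|\nu(x)|=1$, with $\nu(G)\le0$ on $\Mix(\cF)$, and with $\nu(H)\ge\varepsilon$.
It annihilates affine functions.
So $P=2\nu^+$ and $Q=2\nu^-$ are probability distributions with the same mean, $P\succeq_\cF Q$, and $\E_PH-\E_QH\ge2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:param}]
Rounding $\theta$ to a grid of $N\le(1+L/\varepsilon)^r$ points changes each mixture by at most $\varepsilon$.
The grid family therefore has gap at most $2\varepsilon$.
Apply Theorem~\ref{thm:main}(i) with $m=1$, and use $1+\ln(N+1)\le3r\ln(2+L/\varepsilon)$.
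\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blackwell}]
The Bayes risk of $A$ is the expectation of $H_A$ at the posterior, so the first claim follows from Theorem~\ref{thm:main}(ii).

For the second, Proposition~\ref{prop:dual} gives $P\succeq_{\cA_m}Q$ and a unit task $A$ with $\E_PH_A-\E_QH_A>cm^{-2/d}$.
By Theorem~\ref{thm:main}(ii) we may take $A$ finite.
Average both models with a point mass at the barycenter.
This halves the difference and gives their common mean $\pi^0$ full support.
Let $\mathsf E,\mathsf F$ be the experiments with these posterior distributions under the prior $\pi^0$.
Changing the prior to $\pi$ has the same effect on Bayes risks as multiplying every cost $a_y$ by $\pi_y/\pi^0_y$.
That operation preserves $\cA_m$, so $\delta_m(\mathsf E,\mathsf F)=0$.
\end{proof}

\section{Approximation Without Mixing}\label{app:upper}

We prove the upper bounds with constants independent of $K$, and then count $m$-action tasks.
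All three arguments use the parametrization of \citet{minty62}, scaled to fit the simplex.
Throughout, $d\ge2$.

For $p\in\Delta$ and $a\in[0,1]^K$, define $\zeta(p,a)\in\R^d$ by $\zeta_i=dp_i-(a_i-a_K)$.
Then $\zeta_i+1\ge0$ and $\sum_i(\zeta_i+1)\le3d$.
Hence $\zeta$ takes values in a union $D$ of $\binom{4d}{d}\le16^d$ unit lattice cubes.
For an integer $L\ge1$, divide $D$ into at most $(16L)^d$ cubical \emph{cells} of side $1/L$.

If $\zeta(p,a)$ and $\zeta(p',b)$ lie in the same cell, then
\begin{equation}\label{eq:minty}
\ip{b-a}{p-p'}\le\frac1{4L^2}.
\end{equation}
To see this, put $\alpha_i=d(p_i-p'_i)$ and $\beta_i=(b_i-b_K)-(a_i-a_K)$ for $i\le d$.
The left side equals $\ip\alpha\beta/d\le|\alpha+\beta|^2/(4d)$, and $\alpha+\beta=\zeta(p,a)-\zeta(p',b)$.

\subsection{Few actions}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The claim is trivial if $m<16^d$.
Otherwise take $L=\lfloor m^{1/d}/16\rfloor\ge m^{1/d}/32$.
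For each cell containing some $\zeta(p',b)$ with $b\in A$ optimal at $p'$, choose one such pair and put $b$ in $A'$.
Now let $a$ be optimal at $p$, and let $(p',b)$ be the pair chosen for a cell containing $\zeta(p,a)$.
Since $\ip{b-a}{p'}\le0$, inequality \eqref{eq:minty} gives $\ip{b-a}p\le1/(4L^2)\le256\,m^{-2/d}$.
\end{proof}

\subsection{Few tasks}

The next lemma follows the smoothing approach of \citet{bronshtein76} and the coding argument of \citet{kt59}.

\begin{lemma}\label{lem:net}
There is a set of at most $\exp((64L)^d)$ unit entropies such that every unit entropy is within $2L^{-2}$ of one of them.
\end{lemma}

\begin{proof}
Write $\tilde p=(p_1,\dots,p_d)$. For a unit entropy $H$, define
\[
F_H(\zeta)=\min_{p\in\Delta}\Bigl[\tfrac1{2d}|d\tilde p-\zeta|^2-H(p)\Bigr].
\]
Suppose $a$ is optimal at $p$ and $\zeta=\zeta(p,a)$.
The convex function $p'\mapsto\frac1{2d}|d\tilde p'-\zeta|^2-\ip a{p'}$ is stationary at $p$ on the affine hull of $\Delta$.
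It lies below the bracket and equals it at $p$, so $p$ attains the minimum.
Therefore
\[
H(p)=\min_{\zeta\in D}\Bigl[\tfrac1{2d}|d\tilde p-\zeta|^2-F_H(\zeta)\Bigr],
\qquad\text{and}\qquad\|H-H'\|\le\sup_D|F_H-F_{H'}|.
\]
The function $F_H$ is convex, and $F_H-|\zeta|^2/(2d)$ is concave.
For any bounded random vector $\Xi$ with mean $\zeta$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
0\le\E F_H(\Xi)-F_H(\zeta)\le\tfrac1{2d}\E|\Xi-\zeta|^2 .
\end{equation}

Record the integers $\lfloor L^2F_H\rfloor$ at all corners of cells.
Rounding $\zeta$ without bias to the corners of its cell makes the right side of \eqref{eq:jensen} at most $1/(8L^2)$.
Two entropies with the same record are thus within $2L^{-2}$.

It remains to count records.
In each unit cube, the corners form $(L+1)^{d-1}$ parallel rows of $L+1$ points.
Since $0\le H\le1$, each of the first two entries of a row has at most $L^2+1$ possible values.
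By \eqref{eq:jensen}, second differences of $L^2F_H$ along a row lie in $[0,1]$.
Those of the recorded integers then lie in $\{-1,0,1,2\}$.
A row has at most $(L^2+1)^24^{L-1}\le e^{4(L+1)}$ possibilities.
The logarithm of the number of records is at most $4\cdot16^d(L+1)^d\le(64L)^d$.
Choose one entropy for each record that occurs.
\end{proof}

Theorem~\ref{thm:main}(iii) follows with $L=\lfloor(\ln N)^{1/d}/64\rfloor$. If this integer is zero, the claimed bound exceeds $1$ and is trivial.

\subsection{Counting tasks with few actions}

Rounding every cost separately would introduce a factor $\log m$ into the next bound, and the main theorem would not be sharp.
We avoid this by grouping actions according to the regions where they are nearly optimal.
The grouping is in the spirit of economical cap coverings \citep{arya24}.

\begin{lemma}\label{lem:count}
For $\rho>0$, the entropies of unit tasks with at most $m$ actions can be covered by $\mathcal N$ balls of radius $\rho$, where
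\[
\ln\mathcal N\le m\Bigl[2\cdot128^d+K\ln\bigl(1+40K\,m^{-2/d}/\rho\bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Take $L=\lceil m^{1/d}\rceil$ and $\delta=2L^{-2}\le2m^{-2/d}$.
There are at most $32^dm$ cells, and Lemma~\ref{lem:net} gives a $\delta$-net of size at most $\exp(128^dm)$.
Fix $H_0$ in this net.
Let $U$ be the set of $a\in[0,1]^K$ such that $\ip a\cdot\ge H_0-\delta$ on $\Delta$ and the compact convex set
\[
R_a=\{p\in\Delta:\ip ap\le H_0(p)+\delta\}
\]
is nonempty.
Let $p_a$ be the centroid of $R_a$ within its affine hull.
Partition $U$ into groups by assigning each $a$ to a cell containing $\zeta(p_a,a)$.

Let $a,b$ be in the same group.
By the definition of $U$, we have $\ip{b-a}p\ge-2\delta$ on $R_a$ and $\ip{b-a}{p_b}\le2\delta$.
With \eqref{eq:minty}, the latter gives $\ip{b-a}{p_a}\le3\delta$.
Minkowski's centroid inequality states that a nonnegative affine function on a $j$-dimensional convex body is at most $j+1$ times its value at the centroid \citep{schneider14}.
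Applying it to $\ip{b-a}\cdot+2\delta$ yields
\[
|\ip{b-a}p|\le5K\delta\qquad\text{for all }p\in R_a .
\]
Let $R$ be the union of the sets $R_a$ over the group.
By the triangle inequality, the group has diameter at most $10K\delta$ in the seminorm $b\mapsto\sup_{p\in R}|\ip bp|$.
By the usual volume argument, it contains a $\rho$-net for this seminorm with at most $(1+20K\delta/\rho)^K$ points.
Over all groups, these nets form a pool of at most $\Pi=32^dm(1+20K\delta/\rho)^K$ actions.

Now let $A$ be a unit task with at most $m$ actions and $\|H_A-H_0\|\le\delta$.
Discard the actions that are never optimal.
The others lie in $U$.
Form $A'$ by replacing each $a$ with a net point $a'$ of its group at distance at most $\rho$.
If $a$ is optimal for $A$ at $p$, then $p\in R_a$, so $H_{A'}(p)\le H_A(p)+\rho$.
If $H_{A'}(p)=\ip{a'}p<H_A(p)$, then $p\in R_{a'}$, so $H_A(p)\le\ip ap\le H_{A'}(p)+\rho$.
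Thus $\|H_A-H_{A'}\|\le\rho$.

For each $H_0$ there are at most $(e\Pi/m)^m$ choices of $A'$.
The bound follows because $1+d\ln32\le128^d$.
\end{proof}

\section{The Lower Bound}\label{app:lower}

We normalize the generating entropies (Section~\ref{app:chart}), bound their junction strengths (Section~\ref{app:junction}), construct random tasks (Section~\ref{app:hard}), and separate these tasks from all mixtures (Section~\ref{app:sep}).

Replacing $m$ by $\lceil m+\ln(N+1)\rceil$ only enlarges the family and changes $c$ by at most a factor of two.
So we assume $N+1\le e^m$ and prove that the gap is at least $cm^{-2/d}$.

\subsection{Coordinates and normalization}\label{app:chart}

Put $w_1=w_2=1$ and $w_i=1/(d-2)$ for $3\le i\le d$, so that $\sum_iw_i\le3$.
Identify $u\in\R^d$ with the point
\[
p=\Bigl(w_1u_1,\dots,w_du_d,\ 1-\sum_iw_iu_i\Bigr),
\]
and write $\ip uv_w=\sum_iw_iu_iv_i$ and $|u|_w^2=\ip uu_w$.
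The cube $[0,\frac13]^d$ lies in $\Delta$.
We call $[\frac19,\frac29]^d$ the \emph{core}.

Let $q\in\Delta$ correspond to $u=(\frac14,\dots,\frac14)$, and define the linear functional
\[
W(G)=\bar G(q)=G(q)-\sum_yq_yG(e_y).
\]
It vanishes on affine functions and satisfies $|W(G)|\le2\|G\|$.
Unit entropies have $0\le W\le1$.
Every point of $[0,\frac13]^d$ satisfies $p\le4q$, so by \eqref{eq:harnack} every entropy obeys
\begin{equation}\label{eq:range}
0\le\bar G\le4W(G)\qquad\text{on }[0,\tfrac13]^d .
\end{equation}
Define the normalized generators
\[
\cG=\{0\}\cup\{\bar G/W(G):G\in\cA_m\cup\cF,\ W(G)>0\}.
\]

\begin{lemma}\label{lem:extend}
Let $T$ be a finite linear combination of evaluations in the core that vanishes on affine functions, and let $\tau=\sup_\cG T$.
Then $T(G)\le\tau W(G)$ for every $G\in\Mix(\cA_m\cup\cF)$.
\end{lemma}

\begin{proof}
By \eqref{eq:range}, $\tau$ is finite.
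The inequality holds by definition for generators with $W>0$.
If $W(G)=0$, then $\bar G$ vanishes on the core, so both sides are zero.
The inequality is preserved by nonnegative combinations, addition of affine functions, and pointwise limits.
\end{proof}

\begin{lemma}\label{lem:corenet}
For $\rho>0$ there is $\cG'\subset\cG$ such that every member of $\cG$ is within $\rho$ of a member of $\cG'$ on the core, and
\[
\ln|\cG'|\le m\Bigl[3\cdot128^d+K\ln\bigl(1+2880K^2m^{-2/d}/\rho\bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
A member of $\cG$ that comes from $\cA_m$ is the entropy of at most $m$ actions.
Their costs are nonnegative, because the entropy vanishes at the vertices.
On the core it is at most $4$, and every class has probability at least $1/(9K)$.
So any action that is optimal somewhere in the core has all costs at most $36K$.
On the core, the entropy is therefore $36K$ times that of a unit task with at most $m$ actions.

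Apply Lemma~\ref{lem:count} with radius $\rho/(72K)$, and keep one member of $\cG$ for each ball that is used.
Then add the remaining members of $\cG$, of which there are at most $N+1\le e^m$.
\end{proof}

\subsection{Junction strengths are bounded in \texorpdfstring{$\ell_2$}{l2}}\label{app:junction}

Let $V\subset\R^2$ be an equilateral triangle with unit vectors $t_1,t_2,t_3$ as vertices.
Divide it into the three triangles $V_j=\operatorname{conv}(\{0\}\cup\{t_i:i\ne j\})$.
The centroid of $V_j$ is $-t_j/3$.
For a function $g$ on $V$, define
\[
\lambda(g)=g(0)-\tfrac13\sum_jg(t_j),\qquad
J_j(g)=g(-t_j/3)-\tfrac13\Bigl(g(0)+\sum_{i\ne j}g(t_i)\Bigr),
\]
and the \emph{junction strength}
\[
\Lambda(g)=\lambda(g)-3\sum_jJ_j(g)=4g(0)+\tfrac53\sum_jg(t_j)-3\sum_jg(-t_j/3).
\]
All of these vanish on affine functions.
The absolute values of the coefficients sum to $2$ for $\lambda$ and to $18$ for $\Lambda$.
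For concave $g$, both $\lambda$ and the $J_j$ are nonnegative, so
\begin{equation}\label{eq:order}
\Lambda(g)_+:=\max(\Lambda(g),0)\le\lambda(g).
\end{equation}

Fix an integer $M\ge1$ and put $h=1/(9M)$.
Divide $[\frac19,\frac29]^2$ into $M^2$ squares of side $h$, and let $X$ be the set of their centers.
The triangles $x+\frac h4V$ with $x\in X$ are disjoint.
Write $\Lambda_x(g)=\Lambda(g(x+\frac h4\,\cdot))$, and likewise for $\lambda$ and $J_j$.

\begin{lemma}[Area bound]\label{lem:area}
If $g:[0,\frac13]^2\to[0,4]$ is concave, then $\sum_{x\in X}\Lambda_x(g)_+^2\le81h^2$.
\end{lemma}

\begin{proof}
Let $\xi\ne0$ be a supergradient of $g$ at a point $z\in[\frac19,\frac29]^2$.
Then $0\le g(z-\xi/(9|\xi|))\le4-|\xi|/9$, so $|\xi|\le36$.

Fix $x$ with $\Lambda_x>0$, and let $\ell$ be the affine interpolant of $g$ at the vertices of $x+\frac h4V$.
At the center, $g-\ell$ equals $\lambda_x$.
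On the $j$th subtriangle, $g$ exceeds its own vertex interpolant by at most $3J_{j,x}$.
This is \eqref{eq:harnack} for a triangle, with $q$ its centroid and $t=3$.
That interpolant agrees with $\ell$ on the outer edge.
Hence $g-\ell\le3\sum_jJ_{j,x}=\lambda_x-\Lambda_x$ on the whole boundary of $x+\frac h4V$.

Let $B_x$ be the open disc with center $\nabla\ell$ and radius $4\Lambda_x/h$.
For $\xi\in B_x$, the function $g-\ip\xi\cdot$ is strictly larger at $x$ than anywhere on the boundary of the triangle.
It therefore has a local maximum inside the triangle, and by concavity this maximum is global.
In particular $\xi$ is a supergradient there, so $B_x$ lies in the disc of radius $36$ about the origin.

The discs $B_x$ are pairwise disjoint.
Indeed, if $\xi\in B_x\cap B_{x'}$ with $x\ne x'$, then $g-\ip\xi\cdot$ has global maximizers inside both triangles.
The segment joining them consists of maximizers and crosses the boundary of the first triangle, which is impossible.
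Comparing areas gives $\sum_x(4/h)^2\Lambda_x(g)_+^2\le36^2$.
\end{proof}

\subsection{Random tasks}\label{app:hard}

Let $Z$ be a maximal subset of $[\frac19,\frac29]^{d-2}$ with pairwise Euclidean distances at least $h\sqrt{d-2}$.
For $d=2$, let $Z$ be a single point.
A ball of radius $\sqrt k$ in $\R^k$ has volume at most $(2\pi e)^{k/2}\le5^k$, so maximality gives $|Z|\ge(M/5)^{d-2}$.
The \emph{sites} are the points $v=(x,z)\in X\times Z$.
They are $h$-separated in $|\cdot|_w$, and their number is
\begin{equation}\label{eq:sites}
n=M^2|Z|\ge(M/5)^d .
\end{equation}
Define $\Lambda_v(G)=\Lambda_x(G(\cdot,z))$ and $\lambda_v(G)=\lambda_x(G(\cdot,z))$.
There are $|Z|=81h^2n$ planar slices.
Applying \eqref{eq:range} and Lemma~\ref{lem:area} to each gives
\begin{equation}\label{eq:l2}
\Bigl(\frac1n\sum_v\Lambda_v(G)_+^2\Bigr)^{1/2}\le81h^2\qquad\text{for all }G\in\cG .
\end{equation}

Put $\psi(u)=-\frac12|u|_w^2$.
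Its tangent plane at $v$ is
\[
\ell_v(u)=\tfrac12|v|_w^2-\ip vu_w=\psi(u)+\tfrac12|u-v|_w^2 .
\]
Let $\gamma(u)=\max_j\bigl(-2\ip{t_j}{(u_1,u_2)}\bigr)$, so that $0\le\gamma(u)\le2|u|_w$.
As a function on the plane, $\gamma$ is linear on each $V_j$ and equals $1$ at each $t_j$.
Hence $\Lambda(-\gamma)=\lambda(-\gamma)=1$.
For $\sigma\in\{0,1\}^{X\times Z}$, define
\[
H_\sigma(u)=\tfrac12+\min_v\Bigl[\ell_v(u)-\sigma_v\tfrac h6\,\gamma(u-v)\Bigr].
\]

\begin{lemma}\label{lem:hard}
$H_\sigma$ is a unit entropy, and $\Lambda_v(H_\sigma)=\lambda_v(H_\sigma)=\sigma_vh^2/24$ at every site $v$.
\end{lemma}

\begin{proof}
In terms of $p$, the function $H_\sigma$ is the minimum over $v$ and $j$ of the affine functions
\[
\tfrac12+\tfrac12|v|_w^2-\sum_{i\le d}v_ip_i+\sigma_v\tfrac h3\ip{t_j}{(p_1-v_1,p_2-v_2)} .
\]
On $\Delta$, the last three terms are at most $\frac2{27}$, $\frac29$ and $\frac1{18}$ in absolute value.
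So all costs lie in $[0,1]$.

Suppose $|u-v|_w\le h/4$, and let $v'$ be another site.
Then $r=|u-v'|_w\ge3h/4\ge3|u-v|_w$, and
\[
\ell_{v'}(u)-\ell_v(u)=\tfrac12\bigl(r^2-|u-v|_w^2\bigr)\ge\tfrac49r^2\ge\tfrac h3r\ge\tfrac h6\gamma(u-v').
\]
Thus the term of $v$ attains the minimum at every point used by $\Lambda_v$ and $\lambda_v$.
Both functionals equal $\sigma_v\cdot\frac h6\cdot\frac h4$.
\end{proof}

\subsection{Separation from all mixtures}\label{app:sep}

The following test rewards junctions where $\sigma_v=1$ and penalizes curvature where $\sigma_v=0$:
\[
T_\sigma(G)=\frac1n\sum_v\bigl[\sigma_v\Lambda_v(G)-(1-\sigma_v)\lambda_v(G)\bigr],
\qquad\tau_\sigma=\sup_{\cG}T_\sigma .
\]
Note that $|T_\sigma(G)|$ is at most $18$ times the supremum of $|G|$ on the core.
For concave $G$, \eqref{eq:order} gives
\begin{equation}\label{eq:signs}
T_\sigma(G)\le\frac1n\sum_v(2\sigma_v-1)\,\Lambda_v(G)_+ .
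\end{equation}
With \eqref{eq:l2} and $0\in\cG$, this shows $0\le\tau_\sigma\le81h^2\le1$.
By Lemma~\ref{lem:extend}, the functional $T_\sigma-\tau_\sigma W$ is nonpositive on all mixtures, and its norm is at most $20$.
Every unit entropy $H$ therefore satisfies
\begin{equation}\label{eq:dist}
20\dist\bigl(H,\Mix(\cA_m\cup\cF)\bigr)\ge T_\sigma(H)-\tau_\sigma .
\end{equation}

From now on $\sigma$ is uniformly random.
We use the finite class lemma of \citet{massart00}: for independent uniform signs $\xi_v$ and a finite set $Y\subset\R^n$,
\[
\E\max_{y\in Y}\sum_v\xi_vy_v\le\sqrt{2\ln|Y|}\,\max_{y\in Y}|y| .
\]

\begin{lemma}\label{lem:tau}
For every $\theta\in(0,1]$ there is $B\ge1$, depending only on $\theta$, such that $M=\lceil Bm^{1/d}\rceil$ gives $\E\tau_\sigma\le\theta h^2$.
\end{lemma}

\begin{proof}
Take $\cG'$ from Lemma~\ref{lem:corenet} with $\rho=\theta h^2/36$.
By \eqref{eq:signs}, \eqref{eq:l2} and the finite class lemma,
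\[
\E\tau_\sigma\le18\rho+\E\max_{\cG'}T_\sigma\le\tfrac12\theta h^2+81h^2\sqrt{2\ln|\cG'|/n}.
\]
Since $M\le2Bm^{1/d}$, the quantity $m^{-2/d}/\rho$ is at most an absolute constant times $B^2/\theta$.
Hence $\ln|\cG'|\le C^dm\ln(2B/\theta)$ for an absolute constant $C$.
By \eqref{eq:sites}, $n\ge(B/5)^dm$.
For $B\ge5C$ we obtain
\[
\frac{\ln|\cG'|}n\le\Bigl(\frac{5C}B\Bigr)^{2}\ln\frac{2B}\theta .
\]
The right side tends to zero as $B\to\infty$ and does not involve $d$ or $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $M$ by Lemma~\ref{lem:tau} with $\theta=1/96$.
Lemma~\ref{lem:hard} gives $\E T_\sigma(H_\sigma)=h^2/48$.
Apply \eqref{eq:dist} with $H=H_\sigma$ and take expectations:
\[
20\gap(\cA_m\cup\cF)\ge\frac{h^2}{48}-\frac{h^2}{96}=\frac{h^2}{96}.
\]
Finally $h\ge m^{-1/d}/(18B)$, and $B$ is an absolute constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smoothhard}]
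On all of $\R^d$, define $R=\min(H_\sigma-\frac12-\psi,\ h^2/32)$.
Then $\psi+R$ is concave.
Within distance $h/4$ of a site $v$ we have $H_\sigma-\frac12\le\ell_v\le\psi+h^2/32$, so $T_\sigma(\psi+R)=T_\sigma(H_\sigma)$.
Also $R\ge\min_r(r^2/2-hr/3)=-h^2/18$, so $|R|\le h^2$.

By concavity, at each $u$ there is $\xi$ with $R(u+y)\le R(u)+\ip\xi y_w+\frac12|y|_w^2$ for all $y$.
Taking $y=-\xi$ gives $|\xi|_w\le2h$.
Thus $R$ is $2h$-Lipschitz for $|\cdot|_w$.

Let $\eta=1/4000$, and let $\phi$ be a fixed smooth probability density rescaled to have support in $\{|u|_w\le\eta h\}$.
Put
\[
H'_\sigma=(1+\eta)\psi+R*\phi .
\]
The function $\psi+R*\phi$ differs from $(\psi+R)*\phi$ by an affine function, so it is concave.
The Lipschitz bound on $R$ bounds the Hessian of $R*\phi$ by a constant depending only on $K$.
Hence the eigenvalues of $-\nabla^2H'_\sigma$ lie between two positive constants depending only on $K$.

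Next, $|R*\phi-R|\le2\eta h^2$.
Also $|T_\sigma(\psi)|\le18h^2/32$, since $|\psi-\ell_v|\le h^2/32$ at the points used for site $v$.
It follows that $\E T_\sigma(H'_\sigma)\ge h^2/48-37\eta h^2\ge h^2/96$.

The values and gradients of $H'_\sigma$ on $\Delta$ are bounded in terms of $K$.
So for a small $b_K\in(0,1]$, all tangent planes of $\frac12+b_KH'_\sigma$ at points of $\Delta$ take values in $[0,1]$ on $\Delta$, and its Hessian has norm at most $1$.
It is then a unit entropy with the required curvature.
Apply \eqref{eq:dist} to it, choose $M$ by Lemma~\ref{lem:tau} with $\theta=b_K/192$, and take expectations.
\end{proof}

\section{Smooth Scoring Rules}\label{app:smooth}

\subsection{Existence of a representation}

The Fourier step below is that of \citet{barron93}.
It is related to the classical fact that smooth symmetric convex bodies are differences of zonoids \citep{schneider14}.

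\begin{proof}[Proof of Theorem~\ref{thm:smooth}(i)]
Identify the affine hull of $\Delta$ with $\R^d$, and let $H$ be the entropy of $S$.
Choose $\kappa>0$ and a compact convex neighborhood $\Omega$ of $\Delta$ on which $f=-H-\frac\kappa2|x|^2$ is convex and $C^s$.
Fix a smooth cutoff $\chi$ that equals $1$ on $\Delta$ and is supported in the interior of $\Omega$.
Let $\phi_\eta$ be a mollifier of small radius $\eta$.
Let $f_m$ be a maximum of $m$ tangent planes of $f$, chosen so that $f_m\to f$ uniformly on $\Omega$.
Set
\[
g=\chi\,(f-f_m*\phi_\eta)=\chi\,(f-f*\phi_\eta)+\chi\,\bigl((f-f_m)*\phi_\eta\bigr).
\]
The first term tends to zero in $C^s$ as $\eta\to0$.
For fixed $\eta$, the second tends to zero in $C^s$ as $m\to\infty$.

By Fourier inversion, $g(x)=\int|\hat g(\omega)|\cos(\ip\omega x+\theta_\omega)\,d\omega$ for suitable phases $\theta_\omega$.
The hypothesis on $s$ says that $2s-4>d$.
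Cauchy--Schwarz and Plancherel then give $\int(1+|\omega|^2)|\hat g|\le C\|g\|_{C^s}$, where $C$ depends only on $s$ and $\Omega$.
Choose $\eta$, and then $m\ge2$, so that this integral is at most $\kappa$.
Then $\Sigma=\int\omega\omega^\top|\hat g(\omega)|\,d\omega\preceq\kappa I$, and on $\Delta$
\[
-H(x)=(f_m*\phi_\eta)(x)
+\int|\hat g(\omega)|\Bigl[\cos(\ip\omega x+\theta_\omega)+\tfrac12\ip\omega x^2\Bigr]d\omega
+\tfrac12x^\top(\kappa I-\Sigma)x .
\]

The first term is an average of translates of $f_m$, each the negative of an $m$-action entropy.
Each bracket has the form $\beta(\ip ex)$ with $|e|=1$ and $0\le\beta''\le2|\omega|^2$.
After diagonalization, the last term is a finite sum of convex functions of the same form.
For $|t|\le r:=\max_\Delta|x|$, Taylor's formula reads
\[
\beta(t)=\beta(0)+\beta'(0)t+\int_0^r\beta''(b)(t-b)_+\,db+\int_{-r}^0\beta''(b)(b-t)_+\,db .
\]
With $t=\ip ex$, each hinge is the negative of a two-action entropy.
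The affine parts are integrable and the hinges have finite total weight, because $\int(1+|\omega|^2)|\hat g|<\infty$.
Treat the total affine part as a one-action task, and rescale all costs so that the weights have total mass one.
This gives $H=\E_{A\sim\mu}H_A$ with $\mu$ as required.

Finally, fix $p$ in the relative interior of $\Delta$ and break ties by index.
The vectors $S(p,\cdot)$ and $\E_\mu S_A(p,\cdot)$ both define affine functions that lie above $H$ on $\Delta$ and touch it at $p$.
Since $H$ is differentiable at $p$, these functions coincide.
Evaluating them at the vertices proves the identity.
\end{proof}

\subsection{Necessity of smoothness}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(ii)]
Use the notation of Section~\ref{app:chart} with $\cF=\emptyset$.
Let $\mathcal E$ be the Banach space of functions on $\R^d$ with bounded continuous derivatives up to order $s$.
The functions with negative definite Hessian on $\Delta$ form a nonempty open subset, and each is the entropy of a $C^s$ strongly proper rule.
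The sets $\mathcal E_m=\{H\in\mathcal E:H|_\Delta\in\Mix(\cA_m)\}$ are closed.
By Baire's theorem, it suffices to show that each has empty interior.

Suppose $\mathcal E_m$ contains a ball around $H_0$.
Implied constants below may depend on $K$, $m$ and this ball.
Divide the core into $n=M^d$ cubes of side $h=1/(9M)$ with centers $v$.
Let $e$ be the first coordinate vector, and put
\[
D_v(G)=2G(v)-G(v+\tfrac h2e)-G(v-\tfrac h2e).
\]
For $G\in\cG$ these numbers are nonnegative.
By \eqref{eq:range}, the slopes of $G$ along any line in direction $e$ decrease within $[-36,36]$ on the core.
So the $D_v$ on each such line sum to at most $36h$, and
\[
\sum_vD_v(G)^2\le M^{d-1}(36h)^2 .
\]
For independent uniform signs $\xi_v$, let $T_\xi=\frac1n\sum_v\xi_vD_v$ and $\tau_\xi=\sup_\cG T_\xi\ge0$.
Lemma~\ref{lem:corenet} with $\rho=h^K$ and the finite class lemma give
\[
\E\tau_\xi=O\bigl(h^{(K+2)/2}\sqrt{\ln(1/h)}\bigr).
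\]

Fix a smooth function $\varphi$ supported in $\{|u|<\frac12\}$ with $\varphi(0)=1$.
For a small $\eta>0$ independent of $h$, all the functions
\[
H_\xi=H_0+\eta h^s\sum_v\xi_v\,\varphi\bigl((\cdot-v)/h\bigr)
\]
lie in the ball, because the summands have disjoint supports.
We have $T_\xi(H_\xi)=T_\xi(H_0)+2\eta h^s$ and $\E T_\xi(H_0)=0$.
Lemma~\ref{lem:extend} gives $T_\xi(H_\xi)\le\tau_\xi W(H_\xi)=O(\tau_\xi)$.
Taking expectations,
\[
2\eta h^s=O\bigl(h^{(K+2)/2}\sqrt{\ln(1/h)}\bigr).
\]
Since $s<(K+2)/2$, this is impossible as $h\to0$.
\end{proof}

\end{document}
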